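# Matching in Multi-arm Bandit under Surveillance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized matching market with bandit feedback, agents coordinate through deliberate collisions, and anyone who looks at the arms can read these signals. We ask how many arms an observer may watch before the agents can no longer learn the optimal stable matching and keep the rest of their preferences secret. The observer has unlimited computing power and may collude with any set of agents.

The answer is an exact threshold $\kappa$. Up to an explicit correction of at most one, it is the size of the narrowest majority by which the arms prefer one agent to another. If fewer than $\kappa$ arms are watched per time step, our algorithm is private and has regret $O(MK\log T/\Delta^2)$. If $\kappa$ arms are watched, no private algorithm has sublinear regret. The threshold is exact outside one degenerate family of markets, and we determine it in every market when agents may skip a time step. We also show that our regret is order-optimal among private algorithms as soon as one arm is watched.

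## 1 Introduction

Participants in an online marketplace learn what they like by trying it, and their trials are often visible. A competitor can, for instance, look up which client a freelancer works for today. Zhang, Wang and Fang [1] showed that agents can use such trials to communicate, and their algorithm ML-ETC learns the optimal stable matching with logarithmic regret. It also makes agents pull arms in order of preference. This raises a question: *how much of a market can be watched before learning a stable matching forces the agents to expose their preferences?*

We use the model of [1]. There is a set $\mathcal M$ of $M$ agents and a set $\mathcal A$ of $K$ arms, with $2\le M\le K$. A *market* gives each arm $k$ a strict ranking $\succ_k$ of the agents. An *instance* gives each pair $(j,k)$ a reward distribution $F_{jk}$ on $[0,1]$ with mean $u_{jk}$, where $\Delta=\min_j\min_{k\ne k'}|u_{jk}-u_{jk'}|>0$. Agents know only $M$, $K$ and the horizon $T\ge3$, and they may toss private coins.

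At each time step every agent pulls an arm. The highest-ranked agent on an arm *wins* it and draws a reward. The others *collide* and receive zero. An agent sees only her own reward and whether she collided. Let $a_j^*$ be the arm of $j$ in the agent-optimal stable matching, and let $R_j(t)$ be her reward at time $t$. The regret is

$$Reg(T)=\sum_j Reg_j(T),\qquad Reg_j(T)=Tu_{ja_j^*}-\mathbb E\sum_{t=1}^TR_j(t).$$

The *communication graph* $G(\mathcal R,\mathcal B)$ of [1] has a set $\mathcal R$ of agents as vertices, with an edge $i\to j$ if $i\succ_kj$ for some $k\in\mathcal B$. Any two vertices are adjacent, so exactly one strongly connected component has no incoming edge. It is called the *outer closed circle*.

Layers are defined from $\mathcal R_1=\mathcal M$ and $\mathcal A_1=\mathcal A$. The *leaders* $\mathcal M_p$ of layer $p$ form the outer closed circle of $G(\mathcal R_p,\mathcal A_p)$. Removing them and their optimal stable arms gives $\mathcal R_{p+1}$ and $\mathcal A_{p+1}$. The *layer gap* $\Delta_p$ is the minimum of $|u_{jk}-u_{jk'}|$ over $j\in\mathcal M_p$ and distinct $k,k'\in\mathcal A_p$, with $\min\emptyset=\infty$.

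We add a *$w$-observer* to this model. It knows the market and colludes with a possibly empty coalition $S\subseteq\mathcal M$. Members of $S$ follow the algorithm, but give the observer their coins in advance and their observations as they occur. Before each time step the observer adaptively selects at most $w$ arms, and it then sees who, if anyone, wins each of them. Its *view* is everything it learns in $T$ steps.

**Definition 1.** *Two instances* look alike *to $S$ if they have the same optimal stable matching, the same layer gaps, and the same $F_{jk}$ for all $j\in S$ and all $k$.*

*An algorithm is* $w$-private *in a market if, for every $S$ and every two instances that look alike to $S$, the total variation distance between the two laws of the view tends to $0$ as $T\to\infty$, uniformly over $w$-observers with coalition $S$. It is* fully $w$-private *if this also holds when the layer gaps differ.*

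So a private algorithm reveals only the matching and one number per layer. The matching cannot be hidden, since it is played most of the time. We will see that at logarithmic regret the gaps cannot be hidden entirely either.

Table 1. Total regret and privacy. Terms that are $o(\log T)$ are omitted.

| Algorithm | Regret | Privacy |
|---|---|---|
| ML-ETC [1], ETGS [4] | $O(MK\log T/\Delta^2)$ | no guarantee |
| Kong, Wang and Li [5] | $O(M^3\log T/\Delta^2+MK\log T/\Delta)$ | no guarantee |
| Sealed-ETC (Theorem 1) | $O(MK\log T/\Delta^2)$ | every $w<\kappa$ |
| Lower bound (Theorem 2) | not $o(T)$ | any $w\ge\kappa$ |
| Lower bound (Theorem 3) | $\Omega(MK\log T/\Delta^2)$ | any $w\ge1$ |

### 1.1 Our Main Contribution

Whether one agent can signal to another depends on whether the communication graph has an edge between them. We show that secrecy depends on *how many arms carry that edge*. This leads to a number $\kappa$ (Definition 2), which lies between $\lceil K/2\rceil-1$ and $K-1$ unless all arms agree.

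Our main result is that private learning with sublinear regret is possible **if and only if $w<\kappa$**. Below the threshold, one algorithm works for all $w$ and all coalitions, and it matches the order of regret of ML-ETC. At the threshold, even secure channels between all pairs of agents do not help.

The result excludes markets in which some agent is outranked by exactly one other agent, whom she also outranks on some arm. Section 4 shows that the formula can fail there, and removes the exception when agents may skip a time step.

We also determine the cost of privacy. The rate $MK\log T/\Delta^2$ of [1] has since been improved for large $K$, but it is optimal for private algorithms. Hiding the layer gaps as well is possible at every rate $\omega(\log T)$ and impossible at rate $O(\log T)$.

### 1.2 Related Work

One strand of work studies regret in the model of Liu, Mania and Jordan [2]. Kong and Li [4] obtain $O(K\log T/\Delta^2)$ per agent. They let agents skip time steps and, as in [3], see the winners of all arms. Kong, Wang and Li [5] obtain $O(M^2\log T/\Delta^2+K\log T/\Delta)$ per agent, and [6] proves a lower bound of $\Omega(M\log T/\Delta^2+K\log T/\Delta)$ for the worst-placed agent. None of these works addresses privacy. For max-min fair bandits, Leshem [7] uses collisions so that rewards are never explicitly shared, which is a weaker requirement than Definition 1.

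A second strand studies privacy in stable matching with known preferences. It includes attacks [8], protocols based on computational assumptions [9, 10], and differentially private approximations [11]. We use no computational assumption, trusted party or honest majority, and the matching is exact.

We borrow several tools. Building oblivious transfer from a physical channel, and amplifying it by parities, goes back to Crépeau and Kilian [12]. Channels that favor the adversary are studied in [13, 14, 15], and an eavesdropper who chooses which positions to read appears in [16]. Lemma 3 is the protocol of [17] with the preprocessing of [18]. Our lower bounds use the impossibility of computing AND privately [19], the cut-and-paste identity [20], and change of measure [21]. The new parts are the protocol that survives $\kappa-1$ watched arms, the attack that succeeds with $\kappa$, and the optimal private regret.

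## 2 The Sealed-ETC Algorithm

### 2.1 Brief Introduction

Sealed-ETC keeps the three phases of ML-ETC. During initialization, pairs of agents also create correlated secret bits, which we call pads. Exploration follows a public schedule. The leaders of each layer spend pads to decide whether to stop and to compute their matching, which they then exploit.

The limit on $w$ matters only while pads are created. That step rests on one observation: an agent who loses is invisible, both to the observer and to the other agents.

Throughout, logarithms are natural, sums of bits are modulo 2, and

$$L=\lceil(\log T)^{1/3}\rceil,\qquad \xi=(\log T)^{-1/4},\qquad n_r=4^r\lceil2\log T\rceil .$$

---
**Algorithm 1** Sealed-ETC

1. Run the initialization phase. Set $p=1$ and $r=1$.
2. *Epoch $r$.* Explore until every remaining agent has $n_r$ exploration samples of every arm in $\mathcal A_p$.
3. The leaders $\mathcal M_p$ run the test of Section 2.4.
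4. If the test fails, increase $r$ and go to line 2.
5. Otherwise the leaders pull their assigned arms until time $T$. The other remaining agents remove these leaders and arms, increase $p$, and go to line 3.
---

### 2.2 Communication Protocol

**Announcements.** To announce a bit in $G(\mathcal R,\mathcal B)$, the speaker starts with that bit and all other agents start with 0. The agents of $\mathcal R$ make $M$ passes over all triples $(i,j,k)$ with distinct $i,j\in\mathcal R$ and $k\in\mathcal B$, using one time step per triple.

As in [1], agent $j$ pulls $k$, and agent $i$ pulls $k$ if her bit is 1. Everyone else pulls a fixed other arm. Agent $j$ sets her bit to 1 if she collides. In at most $M^3K$ steps, the bit reaches every agent reachable from the speaker. We treat all announced bits as known to the observer.

**The threshold.** Let $A_{ij}=\{k:i\succ_kj\}$. Agents $i$ and $j$ are *rivals* if both $A_{ij}$ and $A_{ji}$ are nonempty.

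**Definition 2.** *For rivals $i,j$, let $c_{ij}=|A_{ij}|-1$ if every arm in $A_{ji}$ ranks $j$ first, and let $c_{ij}=|A_{ij}|$ otherwise. The* threshold *of the market is*

$$\kappa=\min_{\text{rivals }i,j}\max\{c_{ij},c_{ji}\},$$

*with $\kappa=\infty$ if there are no rivals. The market is* regular *if every agent who has a rival has in-degree at least two in $G(\mathcal M,\mathcal A)$.*

For $M\ge3$, independent uniformly random rankings are regular with probability at least $1-2M2^{-K}$. A regular market with rivals has $K\ge M\ge3$, and hence $\kappa\ge1$.

**Example 1.** *Take three agents. Let $m$ arms rank them $3\succ2\succ1$ and let the others rank them $1\succ2\succ3$, where $1\le m\le K/2$. The communication graph is complete for every $m$, but $\kappa=K-m-1$. More disagreement among the arms makes secrecy harder.*

**Lemma 1.** *In a regular market, any two agents in the same strongly connected component of $G(\mathcal M,\mathcal A)$ can be named $i,j$, and arms $z,b$ can be chosen, so that $D=A_{ij}\setminus\{z\}$ satisfies:*

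1. *$|D|\ge\kappa$ and $b\notin D$;*
2. *a third agent outranks $j$ on $z$;*
3. *if $b=z$, a third agent also outranks $i$ on $z$.*

*Proof.* If the two agents are rivals, name them so that $c_{ij}\ge\kappa$. Suppose some $z\in A_{ji}$ does not rank $j$ first. Then a third agent outranks both of them on $z$, and we take $b=z$. Otherwise, regularity gives an arm $z$ on which a third agent outranks $j$. This arm must lie in $A_{ij}$, and we take any $b\in A_{ji}$. In both cases $|D|=c_{ij}$.

If they are not rivals, name them so that $A_{ij}=\mathcal A$. There is a path from $j$ to $i$, so a third agent outranks $i$, and hence $j$, on some arm $z$. Take $b=z$. The graph has a cycle, so the rankings are not all equal and some rivals exist. Therefore $|D|=K-1\ge\kappa$. □

**Pads.** A *pad* consists of bits $(\alpha,\sigma)$ held by $i$ and bits $(\beta,\tau)$ held by $j$, with $\sigma+\tau=\alpha\beta$. This relation is symmetric in the two agents.

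To create a pad, $j$ draws a uniform bit $\beta$, and the agents run $4K^3L$ independent trials. A trial has two *blocks*, numbered 0 and 1, of two time steps each. A *cell* is an element of $\Gamma=\{1,2\}\times D$. To *play* the cell $(\ell,k)$ in a block is to pull $k$ in its $\ell$-th step.

- Transmitter $i$: For each block $s$, she draws a uniform ordered pair $(\gamma_s^0,\gamma_s^1)$ of distinct cells and a uniform bit $m_s$. She plays $x_s=\gamma_s^{m_s}$, and pulls $b$ in the other step of the block.
- Receiver $j$: She draws a uniform bit $e$ and a uniform cell $y$. She plays $y$ in block $e$, and pulls $z$ in the other three steps.
- Bystanders: All other agents pull $z$ throughout.

The trial is a *hit* if $j$ collides while playing $y$. This happens exactly when $y=x_e$.

After the four steps, $i$ announces both ordered pairs. Agent $j$ announces whether there was a hit. She also announces a bit $d$, equal to $e+\beta$ after a hit and to 0 otherwise. After a hit she knows $m_e$.

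For $s\in\{0,1\}$, let $X_s$ be the sum of $m_{s+d}$ over all hits. Agent $i$ knows $X_0$ and $X_1$, and agent $j$ knows $X_\beta$. They set

$$\alpha=X_0+X_1,\qquad\sigma=X_0,\qquad\tau=X_\beta,$$

which always gives a pad. Its *hidden bits* $H$ are $\beta$ if only $j$ is outside $S$, $\alpha$ if only $i$ is outside $S$, and $(\alpha,\beta,\sigma)$ if both are outside. There are none if both are in $S$.

It is convenient to draw all rewards in advance. Each agent has a *reward table* with two independent sequences per arm, one for exploration and one for all other wins. We give the observer the tables of $S$, which can only help it.

**Lemma 2.** *Let $w<|D|$. Fix a $w$-observer, its coins, and everything it knows before the pad is created. Let $V$ be what it learns during the procedure. Then $(V,H)$ is within total variation distance $2\exp(-L)$ of $(V,U)$, where $U$ is uniform and independent of $V$.*

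*Proof.* **(a) Suppose $j\notin S$.** Fix the coins of $i$. In a hit, $j$ loses in all four steps: once to $i$, and three times on $z$. The winners of all arms, and so the collision indicators of all other agents, are the same as if she were absent.

A hit has probability $1/|\Gamma|$ for either value of $e$. Given a hit, $e$ is therefore uniform and independent of the winners, and so is $d=e+\beta$. A trial that is not a hit does not use $\beta$. Thus the law of $V$ does not depend on $\beta$. Since $X_0,X_1$ are functions of $V$ and the coins of $i$, the bit $\beta$ is independent of $(V,X_0,X_1)$.

**(b) Suppose $i\notin S$.** Fix the coins of $j$, and consider block $1+e$ of a trial. All agents other than $i$ pull $z$ during this block. By Lemma 1(3), agent $i$ does not affect their collision indicators. Given the earlier view, what the observer sees in the block is a function $\phi$ of the cell $x_{1+e}$.

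We claim that $\phi$ is not injective. In each step, at least two arms of $D\cup\{b\}$ are unwatched. If two arms $k,k'\in D$ are unwatched in the first step, then $\phi(1,k)=\phi(1,k')$.

Otherwise, $b$ and some $k\in D$ are unwatched in the first step. The cell $(1,k)$ and all cells $(2,\cdot)$ then look the same in that step, so they lead to the same watched set in the second step. If that set misses two arms $k',k''\in D$, then $\phi(2,k')=\phi(2,k'')$. If not, it misses $b$ and some $k'\in D$, and $\phi(1,k)=\phi(2,k')$. This proves the claim.

Call a trial *good* if it is a hit and $\phi(\gamma_{1+e}^0)=\phi(\gamma_{1+e}^1)$. The two blocks use independent coins. So, given the earlier trials, a trial is good with probability at least

$$\frac1{|\Gamma|}\cdot\frac{2}{|\Gamma|(|\Gamma|-1)}\ge\frac1{4K^3}.$$

Some trial is therefore good, except with probability $\exp(-L)$.

Now flip $m_{1+e}$ in the first good trial. This preserves $V$, $X_\beta$ and the position of the first good trial, and it flips $X_{1+\beta}$. It is a measure-preserving involution on the event that a good trial exists. Hence replacing $X_{1+\beta}$ by a fresh uniform bit changes the law of $(V,X_0,X_1)$ by at most $\exp(-L)$. This proves the lemma when $j\in S$.

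**(c) Suppose $i,j\notin S$.** By (a), the law of $(V,X_0,X_1)$ is the same for both values of $\beta$. Apply (b) with $\beta=0$ to replace $X_1$ by a fresh bit. Then apply it with $\beta=1$ to replace $X_0$. The total cost is $2\exp(-L)$. □

### 2.3 Initialization Phase

The agents first run the initialization of ML-ETC [1, Section 2.3]. It lasts a fixed polynomial number of steps and uses neither rewards nor coins. Afterwards each agent has a distinct index in $\{1,\dots,M\}$. She also knows the rank, on every arm, of each agent with a path to her in $G(\mathcal M,\mathcal A)$, herself included.

These agents outrank all others on every arm. Each agent can therefore identify her own component. For as long as she remains, she can also identify the leaders of the current layer.

Next, a slot is reserved for every ordered pair of indices $(i,j)$ and every arm $z$. In that slot all other agents act as bystanders on $z$ and relay announcements, which requires no knowledge of ranks. Two agents in the same component agree on a choice from Lemma 1 by a fixed rule that maximizes $|D|$. They create their pads in the corresponding slot. In an unused slot, the pair pulls $z$ during the trials and announces zeros.

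Each pair creates enough pads for $L+M$ evaluations of the circuit below. The phase takes $\mathrm{poly}(K)L^2$ steps.

### 2.4 Multi-layered exploration and communication phase

#### 2.4.1 Exploration

The remaining agents cycle through $\mathcal A_p$ with distinct offsets, given by the order of their indices. At the end of epoch $r$, a leader is *ready* if any two of her empirical means on $\mathcal A_p$ differ by more than $(1+\xi)2^{-r}$.

#### 2.4.2 Communication

Consider a Boolean circuit whose inputs are the leaders' ready bits and empirical rankings. It outputs "fail" unless all leaders are ready. Otherwise it outputs the Gale–Shapley matching of $\mathcal M_p$ into $\mathcal A_p$. The circuit has size $\mathrm{poly}(K)$ and uses XOR, NOT and AND gates. We pass each output bit through its own final gate, which ANDs the bit with itself.

In epochs $r\le L$, the *test* evaluates this circuit. In later epochs, the leaders first announce their ready bits and evaluate the circuit only if all are ready. There are thus at most $L+M$ evaluations.

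The leaders lie in one component of $G(\mathcal M,\mathcal A)$, so any two of them share pads. Their announcements in $G(\mathcal R_p,\mathcal A_p)$ reach all remaining agents. Agents who have committed pull arms outside $\mathcal A_p$ and do not interfere.

To evaluate the circuit, the leaders represent each wire as a sum of shares, one per leader. The owner of an input holds its value and the others hold 0. XOR and NOT gates are handled locally.

For an AND gate with input shares $(v_i)$ and $(v'_i)$, each ordered pair $i\ne j$ uses a fresh pad. Agent $i$ announces $f=v_i+\alpha$, and agent $j$ announces $g=v'_j+\beta$. Then

$$v_iv'_j=(fg+g\alpha+\sigma)+(f\beta+\tau),$$

where $i$ knows the first term and $j$ knows the second. The new share of leader $i$ is $v_iv'_i$ plus all terms assigned to her in this way. At the end, the leaders announce their shares of the outputs.

**Lemma 3.** *Suppose that the hidden bits of all pads are independent and uniform, given what the observer knows. For any fixed inputs, the law of the announcements in an evaluation is determined by the output and by the inputs and pad bits held by $S$.*

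*Proof.* Each $f$ or $g$ announced by an agent outside $S$ is masked by a hidden bit that occurs in no earlier announcement. It is therefore uniform given the earlier announcements. The shares and announcements of members of $S$ are functions of their own data and of earlier announcements.

Consider the final gate of an output bit, and a pad used there by two agents outside $S$. Its hidden bit $\sigma$ occurs in no other gate. Flipping $\sigma$, and with it $\tau$, flips exactly the output shares of these two agents. So, given all other announcements, the output shares of the agents outside $S$ are uniform subject to their sum. That sum is the output bit plus the shares held by $S$. □

### 2.5 Regret and Privacy Analysis

**Theorem 1.** *In every regular market, Sealed-ETC is $w$-private for all $w<\kappa$. For every instance, agent $j$ and horizon $T$,*

$$Reg_j(T)\le\frac{36K\lceil2\log T\rceil}{\Delta^2}+\mathrm{poly}(K)\Big(\log^{2/3}T+\log\frac6\Delta\Big),$$

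*where the polynomial is universal.*

*Proof.* **Regret.** Let $r^*$ be the least integer with $2^{r^*}>3/\Delta$, so that $2^{r^*}\le6/\Delta$. Let $\hat u_{jk}^r$ be the mean of the first $n_r$ exploration rewards of $(j,k)$. Define

$$\mathcal E=\{|\hat u_{jk}^r-u_{jk}|\le2^{-r}/2\ \text{ for all }j,k\text{ and all }r\le r^*\}.$$

By Hoeffding's inequality, $\Pr[\neg\mathcal E]\le2MKr^*/T$. On $\mathcal E$, a leader who is ready in an epoch $r\le r^*$ ranks the remaining arms correctly. Moreover, every leader tested in epoch $r^*$ is ready. So all agents commit after at most $Kn_{r^*}$ exploration steps and $r^*+M$ tests.

They commit to the right arms. The Gale–Shapley algorithm returns the agent-optimal stable matching under any order of proposals [22], so we may process the layers one after another. An arm taken in layer $p$ belongs to $\mathcal A_p$, and so it prefers its holder to every agent in $\mathcal R_{p+1}$. It therefore rejects all later proposals. For the same reason, a committed agent never collides. Adding the length of the initialization and $T\Pr[\neg\mathcal E]$ gives the bound.

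**Privacy.** Define the *record* as the outputs of all evaluations that are started, together with any ready bits announced after epoch $L$.

Each pad is made with fresh coins. Applying Lemma 2 to one pad at a time, we may replace all hidden bits by independent uniform bits, keeping the relation $\sigma+\tau=\alpha\beta$. The total variation cost is at most

$$\varepsilon_T=\mathrm{poly}(K)\,L\exp(-L)\to0.$$

Now fix all reward tables. This fixes the inputs and outputs of all evaluations, since they do not depend on the pads. By Lemma 3, the announcements can be sampled from the record and the data of $S$. Every pull after initialization is a function of the market and the announcements, and the pulls during initialization do not depend on rewards. So, at every horizon, the view is within $\varepsilon_T$ of a randomized function of the record and the tables of $S$. This function does not depend on the instance.

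It remains to identify the record. Fix an instance and take $T$ large, so that $r^*\le L$. Except with probability $2MKr^*\exp(-\sqrt{\log T}/4)$, we have $|\hat u^r_{jk}-u_{jk}|\le\xi2^{-r}/4$ for all $j,k$ and $r\le r^*$. This event implies $\mathcal E$.

On this event, layer $p$ fails a test in epoch $r$ if $\Delta_p\le2^{-r}$. Since $\xi\to0$, for large $T$ it passes if $\Delta_p>2^{-r}$. With probability tending to one, the record is thus a fixed function of the optimal stable matching and the layer gaps. Two instances that look alike to $S$ therefore give views at distance $o(1)$. □

**Remark: Hiding the gaps.** Let $\psi(T)\to\infty$ arbitrarily slowly. Use one epoch with $n=\lceil\psi(T)\log T\rceil$ samples, and declare everyone ready. The record is then a function of the computed matching. That matching is wrong with probability at most $2MK\exp(-n\Delta^2/2)=o(1/T)$. The same proof shows that this variant is fully $w$-private for all $w<\kappa$, with $Reg(T)\le MKn+o(\log T)$.

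## 3 Lower Bounds

### 3.1 The Threshold Is Sharp

**Theorem 2.** *Consider any market with $M\ge3$, and let $w\ge\kappa$. No $w$-private algorithm has $Reg(T)\le o(T)$ on all Bernoulli instances. This remains true if the agents know the market and have secure pairwise channels.*

*Proof.* Choose rivals $i,j$ with $c_{ij},c_{ji}\le w$. Write $A=A_{ij}$, $B=A_{ji}$ and $O=\mathcal M\setminus\{i,j\}$, and fix $a\in A$ and $b\in B$.

**Four instances.** Give the agents of $O$ distinct favorite arms outside $\{a,b\}$. For $x,y\in\{0,1\}$, define $\nu_{xy}$ as follows. Both $i$ and $j$ have $a,b$ as their two best arms, with means $0.9$ and $0.8$. Agent $i$ prefers $a$ exactly when $x=0$. Agent $j$ prefers $b$ exactly when $y=0$. All other means are the same in the four instances.

The optimal stable matching contains $(i,a),(j,b)$ in $\nu_{00},\nu_{01},\nu_{10}$. It contains $(i,b),(j,a)$ in $\nu_{11}$.

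In the first three instances, the arms $a,b$ remain until $i$ or $j$ leaves, and they give edges in both directions between $i$ and $j$. So the two agents belong to one layer $p$ with $a,b\in\mathcal A_p$, and swapping their means on $a,b$ changes no layer gap. Thus $\nu_{00}$ and $\nu_{10}$ look alike to $\mathcal M\setminus\{i\}$, while $\nu_{00}$ and $\nu_{01}$ look alike to $\mathcal M\setminus\{j\}$.

**A transcript.** We define a transcript $W$ that starts with the coins and reward tables of $O$. It will record the collision indicators of $O$, so the pulls of $O$ at each step are determined by the earlier transcript.

At a given step, let $z$ be the arm pulled by a fixed member of $O$. Suppose that $z\in A$. If instead $z\in B$, exchange the roles of $(i,A)$ and $(j,B)$ for this step. Append three entries:

1. The arm of $A$ that $i$ wins, or $\bot$ if there is none.
2. The arm of $B$ that $j$ wins, or $\bot$ if there is none. This entry is left blank when all arms of $A$ rank $i$ first and entry 1 is not $\bot$.
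3. The collision indicators of $O$.

Any messages sent over secure channels are also appended.

**Both coalitions can observe $W$.** Each coalition knows entry 3 and contains an endpoint of every channel. A coalition missing only one agent also knows the winner of every arm that one of its members pulls.

The coalition $\mathcal M\setminus\{i\}$ watches $A\setminus\{z\}$, which has at most $c_{ij}$ arms. It thereby learns entry 1. It knows entry 2 because it contains $j$.

The coalition $\mathcal M\setminus\{j\}$ knows entry 1. If $c_{ji}=|B|$, it watches $B$. Otherwise all arms of $A$ rank $i$ first. In that case entry 2 is blank unless $i$ pulls some $k\in B$, and then it suffices to watch the $c_{ji}$ arms of $B\setminus\{k\}$.

**The law of $W$ factors.** Each item in $W$ is a function of the earlier items and of the private data of at most one of $i,j$. For entry 1 this holds because $j$ cannot outrank $i$ on $A$. Entry 2 is symmetric.

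For entry 3, take $h\in O$ on an arm $k\in A$. She collides if entry 1 is $k$, or if a member of $O$ on that arm outranks her. Otherwise her indicator depends only on the pull of $j$. The case $k\in B$ is symmetric when entry 2 is present. When it is blank, $i$ pulls an arm of $A$, so the indicator depends only on the pull of $j$.

The collision indicator of $i$ is determined by her own pull and the transcript. On $A$ it is given by entry 1. On $B$, entry 2 is present, and she collides exactly when it names her arm or a member of $O$ on that arm outranks her. Likewise, $j$ collides exactly when entry 1 names her arm or a member of $O$ on that arm outranks her.

By induction on time, the actions of each of $i,j$ are functions of the earlier transcript and of her own coins and table. Given the data of $O$, the event $\{W=\pi\}$ is therefore the intersection of a condition on the data of $i$ and a condition on the data of $j$. Its conditional probability under $\nu_{xy}$ has the form $f_x(\pi)g_y(\pi)$.

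Let $P_{xy}$ be the law of $W$ under $\nu_{xy}$, and let $\rho(P,Q)=\int\sqrt{dP\,dQ}$. The data of $O$ have the same law in all four instances, so

$$\rho(P_{00},P_{11})=\rho(P_{01},P_{10})\ge1-\mathrm{TV}(P_{00},P_{01})-\mathrm{TV}(P_{00},P_{10}).\tag{1}$$

**Conclusion.** In $\nu_{00}$ and $\nu_{11}$, every agent's optimal stable arm is her favorite. Sublinear regret thus forces the optimal stable matching to be played in all but $o(T)$ steps in expectation. In such a step, entry 1 is an arm under $\nu_{00}$ and is $\bot$ under $\nu_{11}$.

Let $E$ be the event that entry 1 is an arm in more than half of the steps. By the Cauchy–Schwarz inequality,

$$\rho(P_{00},P_{11})\le\sqrt{P_{11}(E)}+\sqrt{P_{00}(\neg E)}\to0.$$

By (1), at least one of the two observers has views at distance at least $1/2-o(1)$ on instances that look alike to its coalition. □

### 3.2 The Regret Is Optimal

**Theorem 3.** *Fix any market with $K\ge3$ and any $0<\Delta\le1/(4K)$. There is a Bernoulli instance $\nu$ with minimal gap $\Delta$ such that the following holds for every algorithm with $Reg(T)\le o(\sqrt T)$ on all Bernoulli instances.*

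1. *If the algorithm is $1$-private, then on $\nu$ we have $\liminf_{T\to\infty}Reg(T)/\log T\ge MK/(14000\Delta^2)$.*
2. *If it is fully $1$-private, then on $\nu$ we have $Reg(T)/\log T\to\infty$.*

The idea is that an agent must explore an arm that is clearly bad for her. Otherwise an observer would learn that it is not her close second choice.

*Proof.* Given a matching $\mu$ of all agents, call $(i,k)$ *eligible* if $k$ is unmatched, or if $k=\mu(h)$ and $i\succ_kh$. Under a uniformly random assignment to $M$ fixed arms, each holder is outranked by $(M-1)/2$ agents on average. So we can fix $\mu$ with at least $M(K-M)+M(M-1)/2$ eligible pairs.

Define the layers using $\mu$. For an agent $j$ in layer $p$, set $u_{j\mu(j)}=1/2$. Give her other arms the means $\Delta,2\Delta,\dots,(K-1)\Delta$, starting with the arms of $\mathcal A_p$. This is $\nu$. Its optimal stable matching is $\mu$, and $\Delta_p=\Delta$ whenever $|\mathcal A_p|\ge3$.

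If $(i,k)$ is eligible and $i$ is in layer $p$, then $k\in\mathcal A_p$, because arms taken earlier prefer their holders to $i$. At most two agents lie in layers with $|\mathcal A_p|\le2$, and each has at most one eligible arm. Discard these pairs. The number left is at least

$$MK-M(M+1)/2-2\ge MK/9.$$

For $M\ge3$, this follows because the left side is at least $MK/3-2$ and $MK\ge9$. For $M=2$, it reads $2K-5\ge2K/9$.

Fix a remaining pair $(i,k)$, with $i$ in layer $p$, and fix $0<\delta\le\Delta$. Obtain $\nu'$ from $\nu$ by setting $u_{ik}=1/2-\delta$. If $k=\mu(h)$, also set $u_{h\mu(i)}=1/2-\delta$. The optimal stable matching is still $\mu$.

When $\delta=\Delta$, the layer gaps are unchanged too. Layer $p$ still has gap $\Delta$. Agent $h$ is either in layer $p$ or in a later layer, from which $\mu(i)$ has been removed.

Obtain $\nu''$ from $\nu'$ by setting $u_{ik}=1/2+2\delta$. Its optimal stable matching gives $k$ to $i$, and gives $\mu(i)$ to $h$ if $h$ exists. No outcome of a time step has a larger total mean. Every outcome in which $i$ does not win $k$ is worse by at least $\delta$.

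Let $N$ count the steps in which $i$ wins $k$, and put $n=\lfloor\log T/(192\delta^2)\rfloor$. The regret assumption gives $\delta\,\mathbb E_{\nu''}[T-N]\le o(\sqrt T)$. Hence $\Pr_{\nu''}[N\le n]\le T^{-1/2}$ for large $T$.

The event $\{N\le n\}$ depends on the rewards of $(i,k)$ only through the first $n$ that she receives. Also $\mathrm{kl}(1/2-\delta,1/2+2\delta)\le48\delta^2$. Data processing and the inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ give

$$\tfrac12\Pr_{\nu'}[N\le n]\log T-\log2\le48\delta^2n\le\tfrac14\log T.$$

So $\Pr_{\nu'}[N>n]\ge1/2-o(1)$.

An observer with an empty coalition learns $N$ by watching arm $k$. If the algorithm is $1$-private and $\delta=\Delta$, the same probability bound therefore holds under $\nu$. This gives

$$\mathbb E_\nu[N]\ge(1-o(1))\frac{\log T}{384\delta^2}.\tag{2}$$

Under $\nu$, no step gives any agent negative expected regret, and each win of $i$ on $k$ costs her at least $1/4$. Summing (2) over the remaining pairs proves part 1, since $4\cdot384\cdot9<14000$. Under full privacy, (2) holds for every $0<\delta\le\Delta$. Letting $\delta\to0$ proves part 2. □

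## 4 Further Discussion

**Skipping a time step.** Suppose that agents may pull no arm, as in [4]. Then neither the regularity assumption nor the correction in $c_{ij}$ is needed. Let

$$\kappa^\circ=\min_{\text{rivals }i,j}\max\{|A_{ij}|,|A_{ji}|\},$$

with $\kappa^\circ=\infty$ if there are no rivals.

**Theorem 4.** *If agents may skip, then in every market a $w$-private algorithm with sublinear regret exists if and only if $w<\kappa^\circ$. In that case the regret bound of Theorem 1 is achievable.*

*Proof.* Let $w<\kappa^\circ$. Name each pair in a component so that $|A_{ij}|\ge|A_{ji}|$, and take $D=A_{ij}$. As in Lemma 1, $|D|\ge\kappa^\circ$. Let both $z$ and $b$ mean skipping. An agent who skips wins nothing and affects nobody. The proofs of Lemma 2 and Theorem 1 therefore apply, with $b$ treated as an arm that is never watched.

For $w\ge\kappa^\circ$, repeat the proof of Theorem 2 with observers that watch all of $A$ and all of $B$, respectively. Never exchange roles and never leave entry 2 blank. The arm $z$ is not used, so $O$ may be empty. □

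In particular, agents who may skip are safe in every market against an observer who watches fewer than half of the arms.

**Irregular markets.** Without skipping, Theorem 1 needs regularity.

**Proposition 1.** *Suppose that agents cannot skip, and that two rivals $i,j$ hold the first two places on every arm. Then no $\lfloor K/2\rfloor$-private algorithm has sublinear regret on all Bernoulli instances.*

*Proof.* No other agent affects $i$ or $j$. Use the four instances of Theorem 2 with the coalitions $\{i\}$ and $\{j\}$. Each observer watches the $\lfloor K/2\rfloor$ arms that cyclically follow its own agent's arm. Call an agent *seen* if the other observer watches her arm, or if both agents pull the same arm and she wins. At every step at least one of the two is seen.

Let the transcript list the seen agents and their arms. Each observer knows this entry: either it knows both pulls, or its own agent is the only one seen. Each entry fixes at least one pull, so the pairs of pulls that produce it form a product set. An agent collides exactly when the entry shows the other agent on her arm. Hence the law of the transcript factors as before. The entries distinguish $(i,a),(j,b)$ from $(i,b),(j,a)$, and (1) finishes the proof. □

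With three agents and exactly one arm preferring $j$ to $i$, such a market has $\kappa=K-2$. This exceeds $\lfloor K/2\rfloor$ when $K\ge5$. We do not know the exact threshold of irregular markets without skipping.

**Limitations.** Coalition members follow the algorithm, so our guarantee does not cover agents who jam arms or lie. The arms' rankings are not protected. We have also made no attempt to reduce the degree of the polynomial in Theorem 1.
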